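# Optimal Failure Rates for Dynamic Selection under Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Li's model of implicit bias, an evaluator makes $k$ irrevocable selections from a randomly ordered pool and fails if the best candidate is not among them. When bias is present, a best candidate from the minority group is perceived as $j$-th. Li bounded the success of group-blind rules that accept only the best candidate seen so far. We treat all group-blind algorithms based on relative ranks, in the limit of a large pool. For fixed bias parameters, the optimal failure probability is within constant factors of $(k^{3/2}e^k)^{-1/\kappa_j}$. The constant $\kappa_j=\log j+\frac12\log\log j+O(1)$ is given by an explicit recursion. We also show, uniformly in $k$ and $j$, that the best chance of selecting the candidate perceived as $j$-th has order $\min\{1,(k^2/j)^{1/3}\}$.

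For group-aware algorithms, we determine up to constant factors the optimal failure probability against arbitrary bias that preserves the order within groups. Finally, for every fixed $j\ge2$, we give a window policy whose failure probability is exponentially smaller in $k$ than that of every group-blind algorithm.

## 1 Introduction

### 1.1 Motivation

Kleinberg and Raghavan [1] showed that reserving an interview for a minority candidate can raise the utility of a biased evaluator. Li [2] studied the same question when candidates arrive one at a time. His bound on group-blind selection [2, Theorem 4.1] assumes a minority fraction $p$ and a bias of level $j$ that is certainly present. After exploring a fraction $e^{-a}$ of a large pool, the success probability is at most

$$(1-p)e^{-a}\sum_{i=1}^k\frac{a^i}{i!}+\frac pj(1-e^{-a})^j .$$

The failure probability is then at least $p(1-1/j)$, however large $k$ is.

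The proof concerns single-threshold rules that accept only the best candidate so far, and the bound does not extend to all group-blind algorithms (Section 4.2). It therefore leaves open how much is lost by ignoring group labels. We answer this as follows, always letting the pool size tend to infinity first.

- **All group-blind algorithms.** For fixed bias parameters, the number of selections necessary and sufficient for failure probability $\varepsilon\to0$ is
$$\kappa_j\log(1/\varepsilon)-\tfrac32\log\log(1/\varepsilon)+O(1).$$
This is our main result, Theorem 4.1. Theorem 4.3 adds a bound that is uniform in $k$ and $j$.
- **Group-aware algorithms, arbitrary level.** Against the worst bias that preserves the order within groups, the corresponding number is $\alpha\log(1/\varepsilon)-\beta\log\log(1/\varepsilon)+O(1)$, where $\alpha\approx4.311$ and $\beta\approx1.953$ (Theorem 5.1).
- **Group-aware algorithms, fixed level.** For every fixed $j\ge2$, labels strictly improve the exponential rate of failure (Theorem 5.2 and Corollary 6.1).

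### 1.2 Implicit Bias

Several later papers model bias through missing comparisons. Correa, Cristi, Dütting and Norouzi-Fard [3] find the optimal single-choice algorithm when groups cannot be compared. Benomar, Chzhen, Schreuder and Perchet [4] allow a limited number of comparisons across groups, and Salem and Gupta [5] work with partial orders. In Li's model every comparison is available, but comparisons across groups may be wrong. Theorem 5.1 also gives the large-$k$ behavior of the two-group, $k$-choice version of [3].

### 1.3 The Secretary Problem

Gilbert and Mosteller [6] studied the unbiased problem with $k$ choices. Its optimal thresholds can be computed for each fixed $k$ [7, 8], and corrections for finite pools are known [9]. For growing $k$, Ortiz-Angel and Soto [10] obtain an error of order $k^{-1/(2e)}e^{-k/e}$ with one optimized threshold. The case $j=1$ of our theorem shows that the optimum has order $k^{-3/(2e)}e^{-k/e}$. To our knowledge, this case is already new.

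The closest work for $j>1$ is that of Ezra, Feldman and Nehama [11], who use $k$ selections to compete with the sum of the top $\ell$ values. Their algorithm admits lower relative ranks as time passes, an idea we also use. Its relative loss is at most $\ell e^{-(k-8\ell)/(2+2\log\ell)}+e^{-k/6}$, while their lower bound for large pools is $e^{-k}$. Corollary 4.2 closes this gap for fixed $\ell$ and algorithms based on relative ranks.

Lin, Hsiau and Yao [12, Remark 3.2] ask how fast the optimal chance of selecting exactly the $j$-th best candidate with one choice tends to zero. They report the lower bound $j^{-j/(j-1)}$. Theorem 4.3 shows that the order is $j^{-1/3}$.

Our logarithmic terms are analogues of Bramson's correction for branching Brownian motion [13]. We obtain them by the ballot method used for branching random walks [14]. The constants $\alpha$ and $\beta$ are those in Reed's theorem on the height of a random binary search tree [15].

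## 2 Theoretical Framework

### 2.1 The Model

We use the model of [2]. There are $n$ totally ordered candidates, who arrive in uniformly random order. At most $k\ge1$ may be accepted, each at the moment of arrival.

**Utility Function.** An algorithm fails if it does not accept the truly best candidate.

**Group Labels.** A uniformly random set of $\lfloor pn\rfloor$ candidates forms the minority, where $0<p<1/2$.

**The Form of the Bias.** A *bias* maps the labelled true ranking to a perceived ranking, independently of the arrival order. It preserves the order within each group, and it never places a minority candidate above a truly better majority candidate. It has *level $j$* if the best candidate is perceived as $j$-th whenever that candidate belongs to the minority.

**The Existence of the Bias.** The bias is applied with probability $q\in(0,1]$, independently of everything else. Otherwise the perceived and true rankings agree.

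**The Class of Algorithms.** A *group-blind* algorithm sees only each candidate's *relative rank*, meaning the perceived rank among those who have arrived so far. A *group-aware* algorithm also sees the labels. Both may be adaptive and randomized.

For a group-blind algorithm, the bias matters only through the law of the perceived rank of the best candidate. Write $\mu=(\mu_1,\dots,\mu_j)$ for the limit of this law. A bias of level $j\ge2$ gives $\mu_1=1-pq$ and $\mu_j=pq$. We allow any $\mu$ with $\mu_j>0$, which also covers uncertainty about the level.

### 2.2 Notation

Candidate number $a$ arrives at time $t=a/n$, or at *log-time* $s=\log(1/t)$. Log-time decreases to $0$ during the process. The terms "first", "stopping time" and "martingale" refer to this direction.

A *contender* has relative rank $1$. A *group contender* is the best so far in his or her own group.

Let $F(k)$ be the limit, as $n\to\infty$, of the least failure probability of a group-blind algorithm. Theorem 3.1 shows that this limit exists.

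Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the fixed parameters, such as $j,p,q,\mu$. We write $f\asymp g$ for $cg\le f\le Cg$. Logarithms are natural.

## 3 Optimal Solutions

### 3.1 Analysis of the Optimal Algorithm

We consider two information structures. Each has $\lambda$ types of candidate who might be the best, and type $i$ has a weight $w_i(s)$.

**(B)** For group-blind algorithms, $\lambda=j$, type $i$ means relative rank $i$, and
$$w_i(s)=\sum_{\ell=i}^j\mu_\ell\binom{\ell-1}{i-1}e^{-is}(1-e^{-s})^{\ell-i}.$$
In particular,
$$w_i(s)\le Ce^{-is}\quad(s\ge0),\qquad w_i(s)\ge ce^{-is}\quad(s\ge1).\tag{1}$$

**(G)** For algorithms that see labels but compare only within groups, $\lambda=2$. The types are the group contenders of the two groups, with $w_1(s)=(1-p)e^{-s}$ and $w_2(s)=pe^{-s}$.

In both cases $\sum_iw_i(s)=e^{-s}$. Set $L_r\equiv1$ for integers $r<0$. For $r=0,1,\dots$, define $L_r$ by
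$$L_r'(s)=\sum_{i=1}^{\lambda}\min\{w_i(s),D_r(s)\},\qquad D_r=L_{r-1}-L_r,\qquad L_r(0)=0.\tag{2}$$
The differential equation holds trivially for $r<0$ as well, and $L_0(s)=1-e^{-s}$. Inductively $D_r'\ge-\lambda D_r$, so $D_r\ge0$. Hence $0\le L_r\le1$, and
$$L_k(s)\le L_k(\infty)\le L_k(s)+e^{-s}.\tag{3}$$

The next theorem is standard dynamic programming; compare [7, 16] and the marginal-utility condition in [2, Theorem 3.3].

**Theorem 3.1.** *In both (B) and (G), the least failure probability with $k$ selections tends to $L_k(\infty)$. It is approached, as $n\to\infty$ and then $\delta\to0$, by the following rule. Pass the first $\delta n$ candidates. Thereafter, with $r\ge1$ selections left, accept exactly the candidates of a type $i$ with $w_i(s)\ge D_r(s)$.*

**Proof.** Let $\xi_a$ be the conditional probability that candidate $a$ is the best, given the observations through step $a$. The failure probability is $\mathbb E\sum_{a\text{ rejected}}\xi_a$. Candidates of no type have $\xi_a=0$.

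We claim that, uniformly for $\delta n\le a\le(1-\delta)n$, each type $i$ has conditional probability $(1+o(1))/a$ given the past, and yields $\xi_a=w_i(s)+o(1)$.

In (B), relative ranks are independent and uniform. Relative rank $i$ at step $a$ corresponds to overall perceived rank $\ell$ with probability $\binom{\ell-1}{i-1}\binom{n-\ell}{a-i}/\binom na$. This gives the claim.

In (G), suppose $a_i$ of the $n_i$ members of group $i$ arrived before step $a$. Type $i$ has probability $(n_i-a_i)/((n-a+1)(a_i+1))$ and yields $\xi_a=(a_i+1)/n$. The law of large numbers gives the claim outside an event of probability $o(1)$. Stopping when the counts first become atypical changes the failure probability by $o(1)$.

Now let $r_a$ be the number of selections left after step $a$, and put
$$\Phi_a=\sum_{b\le a,\ b\text{ rejected}}\xi_b+L_{r_a}(\log(n/a)).$$
Rejecting type $i$ adds $w_i+o(1)$, and accepting any candidate adds $D_r$. The passage of time subtracts $L_r'/a+o(1/n)$. By (2), each conditional expected increment is at least $-o(1/n)$, and it is $o(1/n)$ for the stated rule. For $r=0$ the last assertion uses $w_i\le D_0$.

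Sum over $\delta n\le a\le(1-\delta)n$. The omitted candidates contribute at most $2\delta+o(1)$ to the failure probability, and the final value of $L$ is at most $\delta+o(1)$. Apply (3) and let $\delta\to0$. ∎

### 3.2 A Probabilistic Approach

The *rate-$m$ budget process from $(r,S)$* is
$$R(s)=r-\#(\Pi\cap[s,S]),\qquad 0\le s\le S,$$
where $\Pi$ is a Poisson process of rate $m$. It describes accepting every candidate of $m$ types, and it may become negative. For each $\eta$, define
$$X_\eta(r,s)=\exp\{-\eta r+m(e^\eta-1)s\}.\tag{4}$$
Then $X_\eta(R(s),s)$ is a martingale.

**Lemma 3.2.** *Let $0\le m\le\lambda$.*

*(a) For every stopping time $\tau\in[0,S]$ of the rate-$m$ budget process,*
$$L_r(S)\le\mathbb E\Big[L_{R(\tau)}(\tau)+\int_\tau^\infty\sum_{i>m}w_i(s)\,ds\Big].$$

*(b) Let $K_{r-1},K_r\ge0$ be functions on $[a,b]$, with $K_r$ absolutely continuous. Suppose that*
$$K_{r-1}\le\min\{L_{r-1},w_1,\dots,w_m\},\qquad K_r'\le m(K_{r-1}-K_r)\ \text{a.e.},\qquad K_r(a)\le L_r(a).$$
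*Then $K_r\le L_r$ on $[a,b]$.*

**Proof.** For (a), Dynkin's formula gives
$$L_r(S)=\mathbb E\Big[L_{R(\tau)}(\tau)+\int_\tau^S\big(L'_{R(s)}(s)-mD_{R(s)}(s)\big)\,ds\Big],$$
and (2) bounds the integrand by $\sum_{i>m}w_i$.

For (b), wherever $K_r>L_r$ we have $K_{r-1}-K_r\le\min\{w_i,D_r\}$ for every $i\le m$. Thus $K_r'\le L_r'$ almost everywhere on that set, so $(K_r-L_r)^+$ cannot increase. ∎

We first determine the budget at which even the least valuable type is worth accepting. Assume that, for some $d>0$,
$$w_\lambda(s)\le Ce^{-ds}\quad(s\ge0),\qquad \min_iw_i(s)\ge ce^{-ds}\quad(s\ge1).\tag{5}$$
This holds with $d=j$ in (B) and with $d=1$ in (G). Define $\theta>0$, $x$ and $\gamma$ by
$$\lambda(\theta e^\theta-e^\theta+1)=d,\qquad x=\lambda e^\theta,\qquad\gamma=\frac3{2\theta}.$$
Then $\theta x-\lambda(e^\theta-1)=d$. By continuity we can fix $\eta\in(0,\theta)$ and $A\ge1$ such that
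$$\eta(x-\gamma/A)-(\lambda-1)(e^\eta-1)\ge d.\tag{6}$$
Put
$$h(s)=\gamma\log(1+s/A),\qquad\varphi(s)=xs-h(s).$$
The function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi'\ge x-\gamma/A>0$.

For an integer $Y\ge2$, consider the rate-$\lambda$ budget process from $(r,S)$ and its gap $G=R-\varphi+Y$. Let $\sigma$ be the first time at which $G<0$, if there is one. Let
$$Q_r(S)=\mathbb P\big(G\ge0\text{ on }[0,S],\ R(0)<0\big).$$
The following estimates are proved in Appendix A.

**Lemma 3.3.**

*(a) $Q_r(S)\le C_Ye^{-dS}$ for all $r$ and $S$, where $C_Y$ may depend on $Y$.*

*(b) If $S\ge6$ and $r=\lceil\varphi(S)\rceil$, then $\mathbb E[e^{-d\sigma};\sigma\text{ exists}]\le CYe^{-\theta Y}e^{-dS}$, with $C$ independent of $Y$.*

*(c) If $S\ge1$ and $r=\lceil\varphi(S)\rceil$, then $Q_r(S)\ge ce^{-dS}$.*

**Proposition 3.4.** *Under (5):*

*(i) $L_r(s)\le Ce^{-ds}$ whenever $r\ge\varphi(s)$.*

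*(ii) $L_r(s+1)\ge ce^{-ds}$ whenever $s\ge1$ and $r\le\varphi(s)$.*

**Proof of (i).** We accept all types until the budget falls well below $\varphi$, and then suspend the last type until the budget recovers. Let
$$M(S)=\max\big\{1,\ \sup\{e^{ds}L_r(s):s\le S,\ r\ge\varphi(s)\}\big\}.$$
This is finite and nondecreasing. We must show that it is bounded.

First suppose $r<\varphi(S)$, and run the rate-$(\lambda-1)$ process from $(r,S)$. Let $\tau$ be the first time that $R\ge\varphi$, or $0$ if there is none. The process $R-\varphi$ has no upward jumps, so $R(\tau)\le\varphi(\tau)$, with equality unless $\tau=0$. Therefore
$$r-R(\tau)\ge r-\varphi(S)+(x-\gamma/A)(S-\tau).$$
Optional stopping in (4), together with (6), gives $\mathbb Ee^{-d\tau}\le e^{-dS}e^{\eta(\varphi(S)-r)}$. By Lemma 3.2(a) and (5),
$$L_r(S)\le CM(S)\,e^{-dS}e^{\eta(\varphi(S)-r)}.\tag{7}$$

Now let $S\ge6$ and $r=\lceil\varphi(S)\rceil$. Run the rate-$\lambda$ process until $\sigma$, or until $0$ if $\sigma$ does not exist. At $\sigma$ we have $0<\varphi(\sigma)-R(\sigma)\le Y+1$. Lemma 3.2(a), (7) and Lemma 3.3 yield
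$$L_r(S)\le\mathbb E[L_{R(\sigma)}(\sigma);\sigma\text{ exists}]+Q_r(S)\le\big(CYe^{-(\theta-\eta)Y}M(S)+C_Y\big)e^{-dS}.$$
Fix $Y$ so large that the coefficient of $M(S)$ is at most $1/2$. Since $L_r\le1$ and $L_r$ is nonincreasing in $r$, taking suprema gives $M(S)\le M(S)/2+C_Y+e^{6d}$. Hence $M$ is bounded.

**Proof of (ii).** Take $Y=2$. By Lemma 3.3(a) and (5), there is $\epsilon\in(0,1]$ such that $\epsilon Q_r(s)\le\min_iw_i(s+1)$ for all $r$ and $s$. We show by induction on $r$ that $\epsilon Q_r(s)\le L_r(s+1)$.

This is clear for $r<0$. For $r\ge0$ and $\varphi(s)\le r+2$, conditioning on the first jump gives
$$Q_r(s)=\int_0^s\lambda e^{-\lambda(s-u)}Q_{r-1}(u)\,du .$$
On this interval $Q_r(0)=0$ and $Q_r'=\lambda(Q_{r-1}-Q_r)$ almost everywhere, so Lemma 3.2(b) applies. Beyond the interval, $Q_r=0$. Lemma 3.3(c) and monotonicity of $L_r$ in $r$ complete the proof. ∎

## 4 Cost of Implicit Bias

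### 4.1 Matching Bounds for Group-Blind Algorithms

Fix $j$ and put $x_j=ej$. For $m=j-1,\dots,1$, define $\theta_m\in(0,1)$ and $x_m$ by
$$\frac{me^{\theta_m}+1}{\theta_m}=x_{m+1},\qquad x_m=\frac{me^{\theta_m}}{\theta_m}.\tag{8}$$
Finally, set $\kappa_j=x_1$.

The function $(me^\theta+1)/\theta$ decreases on $(0,1]$ from $\infty$ to $em+1$. Inductively $x_{m+1}\ge e(m+1)$, so $\theta_m$ exists and is unique. Moreover,
$$x_m>em,\qquad x_{m+1}-x_m=1/\theta_m>1.\tag{9}$$
Appendix B shows that $\kappa_j$ is strictly increasing, and that $\kappa_j=\log j+\frac12\log\log j+O(1)$ as $j\to\infty$.

| $j$ | 1 | 2 | 3 | 6 | 10 |
|---|---|---|---|---|---|
| $\kappa_j$ (rounded) | 2.718 | 3.361 | 3.774 | 4.515 | 5.074 |

**Theorem 4.1.** *Fix $j\ge1$ and a law $\mu$ on $\{1,\dots,j\}$ with $\mu_j>0$. For $k\ge1$, the optimal limiting failure probability of group-blind algorithms satisfies*
$$F(k)\asymp\big(k^{3/2}e^k\big)^{-1/\kappa_j},$$
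*with constants depending only on $\mu$. Consequently, as $\varepsilon\to0$, the least $k$ with $F(k)\le\varepsilon$ is*
$$\kappa_j\log(1/\varepsilon)-\tfrac32\log\log(1/\varepsilon)+O(1).$$

**Proof.** Apply Section 3.2 with $\lambda=d=j$. Then $\theta=1$, $x=x_j$ and $h(s)=\frac32\log(1+s/A)$. Define the increasing functions $\varphi_m(s)=x_ms-h(s)$.

We show that the loss has order $e^{-ms}$ near the curve $r=\varphi_m(s)$, descending from $m=j$ to $m=1$. The recursion (8) is chosen so that the rate-$m$ function (4) has two expressions:
$$X_{\theta_m}(r,s)=e^{-ms}e^{-\theta_m(r-x_ms)}=e^{-(m+1)s}e^{-\theta_m(r-x_{m+1}s)}.\tag{10}$$

**Bounding the failure probability from above.** We claim that
$$L_r(s)\le Ce^{-ms}\quad\text{whenever }r\ge\varphi_m(s).\tag{U$_m$}$$
Proposition 3.4(i) is (U$_j$). Assume (U$_{m+1}$). It suffices to bound $L_r(S)$ for $S\ge1$ and $r=\lceil\varphi_m(S)\rceil$. By (9), $r<\varphi_{m+1}(S)$.

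Run the rate-$m$ process from $(r,S)$. Let $\tau$ be the first time that $R\ge\varphi_{m+1}$, or $0$ if there is none. Again $R(\tau)\le\varphi_{m+1}(\tau)$, with equality unless $\tau=0$. Lemma 3.2(a), (1) and (U$_{m+1}$) give
$$L_r(S)\le C\,\mathbb Ee^{-(m+1)\tau}.$$

By (9), we may fix $\delta\in(0,1)$ with $x_{m+1}\delta<x_m-em$. By (10) and optional stopping,
$$\mathbb E\,e^{-(m+1)\tau+\theta_mh(\tau)}\le X_{\theta_m}(r,S)\le e^{-mS+\theta_mh(S)}.$$
On $\{\tau\ge\delta S\}$ we have $h(S)-h(\tau)\le\frac32\log(1/\delta)$. This event therefore contributes at most $Ce^{-mS}$ to $\mathbb Ee^{-(m+1)\tau}$.

On $\{\tau<\delta S\}$ we have $R(0)\le R(\tau)\le x_{m+1}\delta S$. Markov's inequality for $e^{-R(0)}$ gives
$$\mathbb P(\tau<\delta S)\le e^{x_{m+1}\delta S-r+m(e-1)S}\le e^{-mS}e^{h(S)-(x_m-em-x_{m+1}\delta)S}\le Ce^{-mS}.$$
This proves (U$_m$).

**Bounding the failure probability from below.** Fix $S$ and put $H=h(S)+2x_j$. We claim, with $c$ independent of $S$, that
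$$L_r(s)\ge ce^{-ms}\quad\text{whenever }0\le s\le S\text{ and }r+H\le x_ms.\tag{L$_m$}$$
The claim is trivial for $r<0$. For $r\ge0$ its hypothesis forces $s\ge2$. When $m=j$ it also forces $r\le\varphi(s-1)$, so Proposition 3.4(ii) gives (L$_j$).

Assume (L$_{m+1}$). Let $\theta'>1$ be the other solution of $me^{\theta'}/\theta'=x_m$. The first identity in (10) also holds for $\theta'$. Writing $y=r+H-x_ms$, define
$$K_r(s)=\epsilon\big(X_{\theta_m}(r+H,s)-X_{\theta'}(r+H,s)\big)^+=\epsilon e^{-ms}\big(e^{-\theta_my}-e^{-\theta'y}\big)^+ .$$
Both exponentials solve $f_r'=m(f_{r-1}-f_r)$. Hence $K_r'\le m(K_{r-1}-K_r)$ almost everywhere.

The function $K_r$ vanishes for $y\le0$ and is at most $\epsilon e^{-ms}$. Choose $\epsilon\le1$ smaller than the constants $c$ in (1) and (L$_{m+1}$). Then $K_r\le\min_{i\le m}w_i$ for $s\ge1$, and $K_{-1}\le L_{-1}$.

For $r\ge0$, consider the possibly empty intervals $I_r=[(r+H)/x_{m+1},S]$. They decrease with $r$ and lie in $[2,\infty)$. At the left endpoint of $I_r$, (10) and (L$_{m+1}$) give $K_r\le\epsilon e^{-(m+1)s}\le L_r$. By induction on $r$, Lemma 3.2(b) shows that $K_r\le L_r$ on $I_r$.

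Now let $r\ge0$ and $s$ satisfy the hypothesis of (L$_m$). Choose an integer $r'\ge r$ with $r'+H-x_ms\in[1,2)$. Since $s\ge2$, (9) gives $s\in I_{r'}$. Thus
$$L_r(s)\ge L_{r'}(s)\ge K_{r'}(s)\ge ce^{-ms},$$
which proves (L$_m$).

**Combining the bounds.** Choose $S$ and $S'$ with $\varphi_1(S)=k$ and $\varphi_1(S')=k+2x_j$. Theorem 3.1, (3), (U$_1$) and (L$_1$) give $ce^{-S'}\le F(k)\le Ce^{-S}$. Both $S$ and $S'$ equal $(k+\frac32\log k)/\kappa_j+O(1)$. This proves the first assertion, and the second follows by inversion. ∎

In the $\ell$-out-of-$k$ problem [11], candidates have nonnegative values. The competitive ratio is the worst-case ratio of the expected sum of the best $\ell$ accepted values to the sum of the best $\ell$ values.

**Corollary 4.2.** *Fix $\ell$. For algorithms that see only relative ranks, as $n\to\infty$, one minus the optimal competitive ratio lies between two constant multiples of $(k^{3/2}e^k)^{-1/\kappa_\ell}$.*

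**Proof.** Take $\mu$ uniform on $\{1,\dots,\ell\}$. Then $F(k)$ is the least expected fraction of the top $\ell$ candidates that is missed. An optimal algorithm keeps all of them with probability at least $1-\ell F(k)-o(1)$. Conversely, give the top $\ell$ values arbitrarily close to $1$ and the others values arbitrarily close to $0$. This forces a relative loss of at least $F(k)-o(1)$. ∎

### 4.2 The Effects of a High Level of Bias

Li's bound can be exceeded in his standard scenario $k=7$, $p=0.2$, with $j=3$ and $q=1$. Spend six selections on contenders after $t=e^{-3}$. Spend the seventh on the first candidate of relative rank $3$ after $t=1/\sqrt3$. Perceived rank $1$ is selected with probability $\mathbb P(1\le\mathrm{Poi}(3)\le6)>0.916$. Perceived rank $3$ is selected with probability at least
$$\tfrac13(1-e^{-3})^3-\mathbb P(\mathrm{Poi}(3)>6)+\tfrac1{3\sqrt3}>0.444.$$
The success probability exceeds $0.821$, whereas the bound in [2, Figure 2] is $0.8153$.

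His conclusion that strong bias costs nearly all of the minority's share does hold for every group-blind algorithm, provided $k$ is much smaller than $\sqrt j$. Let $P(k,j)$ be the optimal limiting probability that a group-blind algorithm selects perceived rank $j$. Thus $P(k,1)$ is the unbiased optimum of [6].

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all $k\ge1$ and $j\ge2$,*
$$c\min\Big\{1,\Big(\frac{k^2}{j-1}\Big)^{1/3}\Big\}\le P(k,j)\le1.4\Big(\frac{k^2}{j-1}\Big)^{1/3}.$$
*In particular, under bias of level $j$, every group-blind algorithm has limiting success probability at most*
$$(1-pq)P(k,1)+1.4\,pq\,\big(k^2/(j-1)\big)^{1/3}.$$

**Proof.** Put $N=j-1$. A candidate of relative rank $i$ at time $t$ has perceived rank $j$ with limiting probability $b_i(t)=t\,\mathbb P(\mathrm{Bin}(N,t)=i-1)$. Fourier inversion gives
$$b_i(t)\le\frac t{2\pi}\int_{-\pi}^{\pi}e^{-2Nt(1-t)u^2/\pi^2}du\le\sqrt{\frac\pi{8N(1-t)}}.$$
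The target arrives after time $1-\delta$ with probability $\delta$. Hence $P(k,j)\le\delta+k\sqrt{\pi/(8N\delta)}$, a bound that is trivially true for $\delta\ge1$. At $\delta=(\pi k^2/(32N))^{1/3}$ it equals $3\delta$, which proves the upper bound.

For the lower bound, monotonicity in $k$ lets us assume $k^2\le N$. Since $P(1,j)>0$, we may also assume that $N$ is large. Put $\delta=\frac12(k^2/N)^{1/3}$ and $v=N\delta\ge N^{2/3}/2$. Accept the first $k$ candidates with
$$1-\delta\le t\le1-\delta/2,\qquad|i-1-Nt|\le\sqrt v .$$
In this range the binomial variance lies in $[v/4,v]$, so Stirling's formula gives $b_i(t)\ge c/\sqrt v$. At least $\sqrt v$ ranks are eligible at each time. The number of eligible arrivals is therefore asymptotically Poisson with mean at least $\delta\sqrt v/2\ge k/6$. The expected number accepted is at least $ck$, so $P(k,j)\ge ck/\sqrt v\ge c\delta$. ∎

## 5 Diversity Policies

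### 5.1 The Shared Slot Mechanism

The rule of Theorem 3.1(G) searches both groups using one common budget. Its decisions are unaffected by bias, because it compares candidates only within groups.

Let $V(k)$ be the limit superior, as $n\to\infty$, of the least worst-case failure probability of a group-aware algorithm. The worst case is over all biases, with no bound on the level.

**Theorem 5.1.** *Fix $p$ and $q>0$. Let $\alpha\approx4.311$ be the solution larger than $2$ of $\alpha\log(2e/\alpha)=1$, and let $\beta=3/(2\log(\alpha/2))\approx1.953$. Then*
$$V(k)\asymp(k^\beta e^k)^{-1/\alpha}.$$
*The shared slot mechanism attains this order. For $q=1$ it is asymptotically minimax for every $k$.*

**Proof.** Let $L$ solve (2) for (G). The mechanism gives $V(k)\le L_k(\infty)$.

For the converse, take the bias that places the whole majority above the whole minority. Conditional on its presence, an algorithm sees exactly the information in (G). Hence $V(k)\ge qL_k(\infty)$.

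Finally apply Proposition 3.4 with $\lambda=2$ and $d=1$, for which $x=\alpha$ and $\gamma=\beta$. Together with (3), it gives $L_k(\infty)\asymp e^{-S}$, where $\varphi(S)=k$. This $S$ equals $(k+\beta\log k)/\alpha+O(1)$. ∎

### 5.2 Window Policy

When the level is fixed, comparisons across groups are still useful early in the process. Li's window policy [2] starts accepting minority contenders at a predetermined point. We instead let the remaining budget decide when the window opens.

Given a *slope* $x>e+1$, define $\theta\in(0,1)$ by $(e^\theta+1)/\theta=x$, and set $\kappa(x)=e^\theta/\theta<x$. The function $\kappa(x)$ is strictly increasing, with $\kappa(2e)=\kappa_2$ and $\kappa(5)\approx3.165$. The policy is as follows.

1. Pass all candidates until log-time $S=k/\kappa(x)$.
2. Accept contenders until the number of selections left is at least $xs$, where $s$ is the current log-time.
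3. From then on, accept group contenders while selections remain.

**Theorem 5.2.** *Fix $j\ge2$ and $k\ge1$. With slope $2e$, against any bias of level $j$, the window policy fails with probability at most*
$$\Big(2+\frac{pq(j-1)}2\Big)e^{-k/\kappa_2}+o(1)\qquad(n\to\infty).$$
*This policy does not use $j$, $p$ or $q$.*

*For $j=2$, the bound holds with $\kappa(5)$ in place of $\kappa_2$ for the following variant. Use slope $5$. In step 3, accept only contenders and minority candidates who are second so far behind a majority candidate.*

**Proof.** In the limit, contenders form a rate-one Poisson process in log-time. Let $R$ be its budget process from $(k,S)$. Let $\tau$ be the first time that $R(s)\ge xs$, or $0$ if there is none. Then $R(\tau)\le x\tau$, with equality unless $\tau=0$. The time $\tau$ is determined by the contender counts at the finitely many times $r/x$, so its finite-$n$ version converges in law.

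For $m=1$, the function (4) satisfies $X_\theta(xs,s)=e^{-2s}$ and $X_\theta(k,S)=e^{-S}$. Optional stopping gives
$$\mathbb Ee^{-2\tau}\le e^{-S}.\tag{11}$$

In both versions, the best candidate always meets the criterion of step 3. Failure therefore requires one of three events.

*The best candidate arrives in step 1.* This has probability $e^{-S}$.

*The best candidate arrives in step 2 and is not a contender.* In (B) we have $\sum_{i\ge2}w_i(s)\le pq(j-1)e^{-2s}$. Since $\tau$ is a stopping time for the relative ranks, this event has probability at most $\frac12pq(j-1)\mathbb Ee^{-2\tau}$.

*More than $k$ candidates meet the criteria.* Let $N$ be the number who do so in step 3. We show below that, in the limit,
$$\mathbb E[e^N\mid\tau]\le e^{1+(x-2)\tau}.\tag{12}$$
For $\tau>0$, the event requires $N\ge x\tau+1$, so its conditional probability is at most $e^{-2\tau}$. The same bound is trivial for $\tau=0$. Adding the three contributions and using (11) proves the theorem.

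To prove (12), observe that opening the window just after candidate $a$ depends only on the relative order of the first $a$ candidates. The count $N$ then depends only on the labelled perceived ranking, the unordered set of those $a$ candidates, and the later arrivals. These data are independent of that relative order. We may therefore treat $\tau$ as deterministic.

For slope $2e$, condition on the sequence of labels. The $b$-th member of a group is a group contender with probability $1/b$, independently of the others. Thus $N$ is asymptotically Poisson with mean $2\tau$, which gives (12).

For the variant, let $M$ count the later arrivals of relative rank at most $2$. It is asymptotically Poisson with mean $2\tau$. Condition on their positions, on all other later relative ranks, and on the labelled perceived ranking. Undo the arrivals from last to first. At each of these $M$ steps, an independent fair coin removes one of the current top two candidates.

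Group the steps into consecutive pairs, and consider the candidate in second place at the start of a pair.

- If that candidate is from the majority, then with probability $1/2$ he or she is removed next, and is not counted in $N$.
- Otherwise, with probability $1/4$, the leader is removed and then the new second. The latter arrived behind a minority leader and is not counted in $N$.

Each pair therefore contains an uncounted arrival with conditional probability at least $1/4$. With $\rho^2=1-(1-e^{-1})/4$, we obtain $\mathbb E[e^N\mid M]\le\rho^{-1}(e\rho)^M$. In the limit, $\mathbb Ee^N\le\rho^{-1}e^{(2e\rho-2)\tau}$. Since $2e\rho<5$ and $\rho^{-1}<e$, this is (12). ∎

## 6 Algorithm Selection

We can now compare a diversity policy with the best group-blind algorithm, even one that knows all parameters of the bias.

**Corollary 6.1.** *Fix $j\ge2$, $p$ and $q>0$. There are constants $c,C>0$ such that, for every $k$, a window policy fails with probability at most $Ce^{-ck}F(k)+o(1)$ as $n\to\infty$, against every bias of level $j$.*

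**Proof.** Combine Theorems 4.1 and 5.2. Use $\kappa_2<\kappa_j$ for $j\ge3$, and $\kappa(5)<\kappa_2$ for $j=2$. ∎

For fixed $j$, as the target failure probability tends to zero, a group-blind evaluator needs at least $\kappa_j/\kappa_2-o(1)$ times as many selections as a group-aware one. At Li's low, medium and high levels $j=3,6,10$, these factors are about $1.12$, $1.34$ and $1.51$. They grow without bound with $j$.

## 7 Conclusion

### 7.1 Discussion

A group-blind evaluator can overcome a fixed level of bias by accepting lower relative ranks. Two costs remain. A budget of order $\sqrt j$ is needed for a constant chance of selecting a demoted best candidate. Asymptotically, each further factor of $e$ in reliability then costs $\kappa_j$ selections. With labels, the second cost is at most $\kappa_2$ at every fixed level, and it is exactly $\alpha$ when the level is unrestricted.

### 7.2 Further Exploration

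We have not determined the optimal group-aware rate at a fixed level, since Theorem 5.2 is only an upper bound on failure. The constant factors in Theorems 4.1 and 5.1 are not explicit, so for small $k$ one should solve (2) directly. Finally, the lower bound in Corollary 4.2 does not cover algorithms that observe numerical values.

## Appendix

### A. Proof of Lemma 3.3

We first prove a survival bound, using a martingale and correlation argument as in Denisov, Sakhanenko and Wachtel [17]. Let $\Pi_u$ be a Poisson counting process of rate $x$, and let $Z_u=\pm(\Pi_u-xu)$, with either sign. We claim that, for $a\ge0$ and $T\ge1$,
$$\mathbb P\big(Z_u\ge-a-h(u)\text{ for all }u\le T\big)\le C(1+a)T^{-1/2}.\tag{13}$$

Call this event $E$, and let $\nu=\inf\{u:Z_u<-a-h(u)\}$. Both $\mathbf 1_E$ and $Z_T^+$ are monotone in the same direction under the addition of points. By Harris's inequality for Poisson processes, such variables are nonnegatively correlated. Since $\mathbb EZ_{\nu\wedge T}=0$ and jumps have size one,
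$$c\sqrt T\,\mathbb P(E)\le\mathbb E[Z_T^+;E]\le\mathbb EZ_{\nu\wedge T}^+=\mathbb EZ_{\nu\wedge T}^-\le1+a+\mathbb Eh(\nu\wedge T).$$
Bounding the last term by $h(T)$ gives $\mathbb P(\nu>T)\le C(1+a)T^{-1/4}$. Hence $\mathbb Eh(\nu)=\int_0^\infty h'(u)\mathbb P(\nu>u)\,du\le C(1+a)$. Substituting this bound proves (13).

Let $\widetilde{\mathbb P}$ be the law under which the budget process has rate $x$ instead of $\lambda$. Write $g=G(S)$. We may assume $g\ge0$, since otherwise $Q_r(S)=0$. For $S\ge6$, $0\le l\le S/2$ and $z\ge0$,
$$\widetilde{\mathbb P}\big(G\ge0\text{ on }[l,S],\ G(l)=z\big)\le C(1+g)(1+z)S^{-3/2}.\tag{14}$$
To see this, split $[l,S]$ into three equal intervals, whose point processes are independent.

- On the interval next to $S$, the event forces $xu-\#(\Pi\cap[S-u,S])\ge-g$. By (13), this has probability at most $C(1+g)S^{-1/2}$.
- On the interval next to $l$, it forces $\#(\Pi\cap[l,l+u))-xu\ge-z-h(u)$, because $h(l+u)-h(l)\le h(u)$. This has probability at most $C(1+z)S^{-1/2}$.
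- Given these two intervals, the event prescribes the number of points in the middle one. Each value has probability at most $CS^{-1/2}$.

Multiplying gives (14), with $C$ independent of $Y$.

Up to a stopping time $\tau$, the density of $\mathbb P$ with respect to $\widetilde{\mathbb P}$ is
$$e^{-\theta(r-R(\tau))+\lambda(e^\theta-1)(S-\tau)}=e^{-d(S-\tau)}\Big(\frac{A+S}{A+\tau}\Big)^{3/2}e^{-\theta(g-G(\tau))}.\tag{15}$$

**Part (a).** The case $S<6$ is trivial. On the event defining $Q_r(S)$, we have $G(0)\in\{0,\dots,Y-1\}$. Apply (15) at $\tau=0$ and (14) at $l=0$. This gives $Q_r(S)\le C_Y(1+g)e^{-\theta g}e^{-dS}$, and $(1+g)e^{-\theta g}$ is bounded.

**Part (b).** Here $Y\le g<Y+1$. By (15),
$$\mathbb E[e^{-d\sigma};\sigma\text{ exists}]\le e^{-dS-\theta Y}\,\widetilde{\mathbb E}\Big[\Big(\frac{A+S}{A+\sigma}\Big)^{3/2};\sigma\text{ exists}\Big].$$
The event $\sigma\ge\lfloor S/2\rfloor$ contributes at most $3^{3/2}$ to the last expectation.

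Let $1\le l\le S/2$ be an integer. If $G(l)=z$, a crossing in $[l-1,l)$ requires more than $z$ points in that interval. The possible values of $z\ge0$ lie in a translate of the integers, so (14) gives
$$\widetilde{\mathbb P}(l-1\le\sigma<l)\le CYS^{-3/2}\sum_z(1+z)\,\mathbb P(\mathrm{Poi}(x)>z)\le CYS^{-3/2}.$$
These intervals contribute at most $CY\sum_{l\ge1}l^{-3/2}$ in total, which proves (b).

**Part (c).** Condition on exactly $r+1$ points in $[0,S]$, so that $R(0)=-1$. The $r+2$ spacings are exchangeable. Some cyclic shift of them has all centered partial sums nonpositive, namely one starting after a maximum of those sums. Hence, with probability at least $1/(r+2)$, the $i$-th smallest point is at most $iS/(r+2)$ for every $i$.

On this event, convexity of $\varphi$ gives $R(s)\ge rs/S-2\ge\varphi(s)-Y$ for all $s$. Therefore
$$Q_r(S)\ge\frac{\mathbb P(\mathrm{Poi}(\lambda S)=r+1)}{r+2}=\frac{e^{-\theta(r+1)+\lambda(e^\theta-1)S}\,\mathbb P(\mathrm{Poi}(xS)=r+1)}{r+2}.$$
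The exponential is at least $cS^{3/2}e^{-dS}$. Since $r+1-xS=O(\log(2+S))$, Stirling's formula bounds the last probability below by $cS^{-1/2}$. Finally, $r+2\le CS$. This proves (c). ∎

### B. Growth of $\kappa_j$

In (8), $x_m$ is a strictly increasing function of $x_{m+1}$. By (9), the recursion started at $j+1$ reaches index $j$ with a value larger than $ej$. Hence $\kappa_{j+1}>\kappa_j$.

Put $g_m=x_m/m$, so that $g_j=e$ and $g_1=\kappa_j$. For $m<j$ we have $g_m=e^{\theta_m}/\theta_m$, which gives $\theta_m=1/g_m+O(g_m^{-2})$. Here and below the constants are absolute. Equation (8) also gives
$$g_m-g_{m+1}=\frac{e^{\theta_m}-1}{(m+1)\theta_m}\in(0,1).$$
It follows that
$$\frac1{m+1}=\int_{g_{m+1}}^{g_m}\Big(1-\frac1{2g}+O(g^{-2})\Big)dg .$$
Summing over $m$ yields $\log j=\kappa_j-\frac12\log\kappa_j+O(1)$. Therefore $\kappa_j=\log j+\frac12\log\log j+O(1)$. ∎
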